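# Simultaneous Convexification of Nearly Convex Sets with Applications to Almost Convex Inequalities

Claude

*Autonomous unpublished manuscript*

Every nearly convex set is nearly equal to a convex set, and Li and Mastroeni proved the corresponding statement for almost convex functions. We study how far this principle extends to systems. Let $n$ subsets of $\mathbb R^m$ be given, all of whose intersections are nearly convex. We look for $n$ convex subsets of $\mathbb R^{m+k}$ whose intersections project, up to near equality, onto the given ones. This is always possible with $k=n$. The main result is that in the plane the optimal worst-case number $k$ has order exactly $\sqrt n$. In every dimension $m\ge 8$ it has order $n$. Both lower bounds hold even if the convex sets only have to reproduce which intersections are nonempty.

Applications are given to maxima of almost convex functions, to optimal values, and to the distance from the solution sets of almost convex inequalities.

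*Keywords:* Near equality, near convexity, almost convexity, convex lift, intersection pattern, lower bound.

*2020 Mathematics Subject Classification:* 26B25, 52A10, 52A35, 90C26.

## 1. Introduction

A set is nearly convex if it lies between a convex set and the closure of that set. Such sets occur as domains and ranges of maximal monotone operators [6, 9], and much of convex analysis extends to them [3, 4, 7, 8]. The reason is that they can be exchanged for convex sets without changing their closure or relative interior. Bauschke, Moffat and Wang [3] called this relation near equality. Li and Mastroeni [5] carried it over to functions and proved that a proper function is almost convex exactly when it is nearly equal to a convex function [5, Theorem 4.12].

Applications involve several sets or functions at once, and the known results then assume that certain relative interiors meet. Under such a qualification, Li and Mastroeni replace a system of almost convex inequalities by its closure and derive an error bound [5, Proposition 6.15, Theorem 6.17]. Thieu and Yen show that passing to closures preserves optimal values under a qualification, and can change them otherwise [12, Theorem 3.1, Example 3.3]. Without a qualification, intersections and sums may also lose near convexity [7, Example 2.3], [8].

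In this paper we drop the qualification and retain its consequence, namely that all intersections are nearly convex. We ask whether the system can still be exchanged for one convex system which is correct for all subsystems. This turns out to be possible if additional variables are allowed. Let $\kappa_m(n)$ be the worst-case number of additional variables needed for $n$ sets in $\mathbb R^m$. We prove that, for $n\ge8$ and an absolute constant $C$,

$$\frac{\sqrt n}{46}-3<\kappa_2(n)\le C\sqrt n,\qquad \frac n{384}-9<\kappa_m(n)\le n\quad(m\ge8).$$

Thus no bounded number of additional variables can replace the qualification, even in the plane. The planar upper bound requires no regularity of the sets on their boundaries. We do not determine the order of $\kappa_m(n)$ for $3\le m\le7$.

The closest earlier lower bound known to us is due to Tancer [10], who showed that convex sets in a fixed dimension cannot reproduce the intersection patterns of all finite projective planes. That result does not concern near convexity and gives no matching rate. Our lower bounds use the counting method of Alon, Frankl and Rödl [1], which rests on a theorem of Warren [13]. The idea of applying it to subsets of the lines of a finite plane comes from Alon, Moran and Yehudayoff [2]. Our upper bound uses two familiar devices: polynomials with few sign changes [1], and the squared polynomials behind neighborly polytopes (see [11, Theorem 3.1]). What we add is the realization of hard patterns by nearly convex sets in fixed dimension, and the analysis of planar boundary contacts which yields the matching upper bound.

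Section 2 collects known facts. Section 3 introduces convex lifts and states the main theorem. The lower bounds are proved in Section 4 and the planar upper bound in Section 5. Section 6 contains the applications.

## 2. Preliminaries on near convexity and sign patterns

We write $\operatorname{cl}$, $\operatorname{int}$, $\operatorname{ri}$, $\operatorname{aff}$ and $\operatorname{conv}$ for closure, interior, relative interior, affine hull and convex hull. The letter $I$ always denotes a nonempty set of indices, and $A_I:=\bigcap_{i\in I}A_i$ for any family $(A_i)$. An *interval* is a convex subset of a line. It may be empty, a single point or unbounded.

A set $A\subseteq\mathbb R^m$ is *nearly convex* if $D\subseteq A\subseteq\operatorname{cl}D$ for some convex set $D$, possibly empty. Two sets are *nearly equal*, written $A\approx B$, if $\operatorname{cl}A=\operatorname{cl}B$ and $\operatorname{ri}A=\operatorname{ri}B$. Let $\widetilde{\mathbb R}:=\mathbb R\cup\{+\infty\}$. A function is *almost convex* if its epigraph is nearly convex, and two functions are *nearly equal* if their epigraphs are. The indicator function $\delta_A$ equals $0$ on $A$ and $+\infty$ elsewhere.

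**Lemma 2.1.** [3, Proposition 2.5, Lemmas 2.7 and 2.9], [4, Theorem 2.1] *Let $A,A_1,\dots,A_n\subseteq\mathbb R^m$ be nearly convex.*

- (i) *The sets $\operatorname{ri}A$ and $\operatorname{cl}A$ are convex, and $A\approx\operatorname{ri}A\approx\operatorname{conv}A\approx\operatorname{cl}A$. If $A\subseteq B\subseteq\operatorname{cl}A$, then $B\approx A$.*
- (ii) *Every set which is nearly equal to a convex set is nearly convex.*
- (iii) *If $\bigcap_i\operatorname{ri}A_i\ne\emptyset$, then $\bigcap_iA_i$ is nearly convex and nearly equal to $\bigcap_i\operatorname{cl}A_i$.*

We use the following consequences freely. A nearly convex set $A$ contains $\operatorname{int}(\operatorname{conv}A)$. A nearly convex subset of a line is an interval, and so is a nearly convex subset of $\mathbb R^2$ with empty interior. A line which meets $\operatorname{ri}A$ meets $A$ in an interval.

**Lemma 2.2.** [13, Theorem 3] *Consider $M$ real polynomials of degree at most $r$ in $N\le M$ variables. Their signs attain at most $(4erM/N)^N$ of the vectors in $\{-1,1\}^M$.*

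## 3. Basic results on convex lifts

In this section we define the simultaneous form of near equality to a convex set and state the main theorem. Let $\pi:\mathbb R^m\times\mathbb R^k\to\mathbb R^m$ be the projection.

**Definition 3.1.** Let $A_1,\dots,A_n\subseteq\mathbb R^m$.

(a) The family is *hereditarily nearly convex* if every $A_I$ is nearly convex.

(b) A *convex lift with $k$ additional variables* is a family of convex sets $B_1,\dots,B_n\subseteq\mathbb R^m\times\mathbb R^k$ such that $\pi(B_I)\approx A_I$ for every $I$.

(c) Sets $C_1,\dots,C_n\subseteq\mathbb R^d$ have the *same intersection pattern* as $(A_i)$ if $C_I\neq\emptyset\iff A_I\ne\emptyset$ for every $I$.

A convex lift has the same intersection pattern as the given family. If the $A_i$ are nearly convex and $\bigcap_i\operatorname{ri}A_i\neq\emptyset$, then their closures form a convex lift with $k=0$, by Lemma 2.1 (iii). In general we have the following characterization, which adapts the standard representation of a simplicial complex by convex sets (see [11, Section 3.1]).

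**Proposition 3.2.** *A family $A_1,\dots,A_n\subseteq\mathbb R^m$ has a convex lift if and only if it is hereditarily nearly convex. In that case $n$ additional variables suffice.*

*Proof.* Necessity follows from Lemma 2.1 (ii). Conversely, define $\chi(x)\in\{0,1\}^n$ by $\chi_i(x)=1\iff x\in A_i$, and put
$$B_i:=\operatorname{conv}\{(x,\chi(x)):x\in A_i\}.$$
A point $(z,y)\in B_I$ has $y_i=1$ for all $i\in I$. Hence only points $x\in A_I$ can carry positive weight when $(z,y)$ is written as a convex combination of points $(x,\chi(x))$. Therefore $\pi(B_I)=\operatorname{conv}A_I\approx A_I$. $\square$

**Example 3.3.** In $\mathbb R^2$ let $A_1:=\{(-1,0)\}$, $A_2:=\{(1,0)\}$, $A_3:=\{(0,0)\}$ and $A_4:=\{x:x_2>0\}\cup A_1\cup A_2$. This family is hereditarily nearly convex. In a convex lift with $k=0$ we would have $B_i=A_i$ for $i\le3$, and $B_4$ would contain $(\pm1,0)$ but not $(0,0)$. So additional variables are needed.

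Let $\kappa_m(n)$ be the least $k$ such that every hereditarily nearly convex family of $n$ sets in $\mathbb R^m$ has a convex lift with $k$ additional variables. Clearly $\kappa_1(n)=0$. Moreover $\kappa_m(n)\le\kappa_{m+1}(n)$, because every convex lift of $(A_i\times\{0\})$ lies in the hyperplane $x_{m+1}=0$.

**Theorem 3.4.** *There is an absolute constant $C$ such that, for all $n\ge8$,*

- (i) $\sqrt n/46-3<\kappa_2(n)\le C\sqrt n$;
- (ii) $n/384-9<\kappa_m(n)\le n$ *for every $m\ge8$.*

Part (i) follows from Theorems 4.3 and 5.4. Part (ii) follows from Theorem 4.5, Proposition 3.2 and monotonicity in $m$.

## 4. Lower bounds on the number of additional variables

In this section we construct hereditarily nearly convex families whose intersection patterns do not occur among convex sets of small dimension. We begin with the counting argument of [1], in the form we need.

**Lemma 4.1.** *Let $P,\mathcal C$ be nonempty finite sets and $\mathcal E\subseteq P\times\mathcal C$. There is a map $\varepsilon:\mathcal E\to\{-1,1\}$ with the following property. If points $x_p\in\mathbb R^d$ $(p\in P)$ satisfy*
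$$\operatorname{conv}\{x_p:\varepsilon(p,c)=1\}\cap\operatorname{conv}\{x_p:\varepsilon(p,c)=-1\}=\emptyset\quad\text{for each }c\in\mathcal C,\tag{1}$$
*then $d+1>|\mathcal E|/(8(|P|+|\mathcal C|))$.*

*Proof.* Put $M:=|\mathcal E|$, and let $d_0$ be the largest integer with $N:=(d_0+1)(|P|+|\mathcal C|)\le M/8$. We may assume $d_0\ge0$. It suffices to find $\varepsilon$ for which (1) is impossible in $\mathbb R^{d_0}$.

Disjoint polytopes can be strictly separated. So (1) gives $a_c\in\mathbb R^{d_0}$ and $b_c\in\mathbb R$ with
$$\varepsilon(p,c)=\operatorname{sign}(\langle a_c,x_p\rangle+b_c)\quad\text{for all }(p,c)\in\mathcal E.$$
These are the signs of $M$ polynomials of degree at most two in at most $N$ variables. By Lemma 2.2, at most $(8eM/N)^N$ maps $\varepsilon$ arise in this way. This is less than $2^M$, since $8es<2^s$ for $s\ge8$. $\square$

The next lemma places prescribed finite sets on the boundaries of convex sets.

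**Lemma 4.2.** *Let $E_i\subseteq\mathbb R$ be finite. Let $K_i\subseteq\mathbb R^{m-1}\setminus\{0\}$ be convex and closed under multiplication by positive scalars. Suppose that $K_I\ne\emptyset$ whenever $|E_I|\ge2$. Then the sets*
$$A_i:=(\mathbb R\times K_i)\cup(E_i\times\{0\})\subseteq\mathbb R^m$$
*form a hereditarily nearly convex family.*

*Proof.* We have $A_I=(\mathbb R\times K_I)\cup(E_I\times\{0\})$. If $K_I\neq\emptyset$, then $0\in\operatorname{cl}K_I$, so $A_I$ lies between the convex set $\mathbb R\times K_I$ and its closure. If $K_I=\emptyset$, then $A_I$ has at most one point. $\square$

For the rest of this section let $n\ge8$. By Bertrand's postulate, fix a prime $q$ with $n/8<q^2\le n/2$. A family with fewer than $n$ members is completed by repeating a member.

**Theorem 4.3.** *There is a hereditarily nearly convex family of $n$ sets in $\mathbb R^2$ such that convex sets in $\mathbb R^d$ can have the same intersection pattern only if $d+1>\sqrt n/46$. Each member is an open half-plane together with finitely many boundary points.*

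*Proof.* Let $P:=\mathbb F_q^2$, let $\mathcal C$ be the set of its $q^2$ nonvertical lines, and let $\mathcal E:=\{(p,c):p\in c\}$. Then $|\mathcal E|=q^3$. Choose $\varepsilon$ by Lemma 4.1, and identify $P$ with a subset of $\mathbb R$ in any way. For $c\in\mathcal C$ and $\sigma\in\{-1,1\}$ put
$$E_{c,\sigma}:=\{p\in c:\varepsilon(p,c)=\sigma\},\qquad K_{c,\sigma}:=\{s\in\mathbb R:\sigma s>0\}.$$
If $K_I=\emptyset$, then $I$ contains some $(c,1)$ and some $(c',-1)$. The set $E_{c,1}\cap E_{c',-1}$ is empty if $c=c'$, and has at most one point otherwise. Thus Lemma 4.2 gives a hereditarily nearly convex family of $2q^2\le n$ sets $A_{c,\sigma}$, with $A_{c,1}\cap A_{c,-1}=\emptyset$.

Let convex sets $C_{c,\sigma}\subseteq\mathbb R^d$ have the same intersection pattern. For each $p$, the sets $A_{c,\varepsilon(p,c)}$ with $c\ni p$ share the point $(p,0)$. Choose $x_p$ in all the corresponding sets $C_{c,\varepsilon(p,c)}$. Since $C_{c,1}\cap C_{c,-1}=\emptyset$, condition (1) holds. Hence $d+1>q/16>\sqrt n/46$. $\square$

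**Remark 4.4.** Theorem 5.4 below shows that no planar example needs more than $O(\sqrt n)$ dimensions. A larger lower bound must therefore use more original variables. The next theorem shows that eight are enough to reach the largest possible order.

**Theorem 4.5.** *There is a hereditarily nearly convex family of $n$ sets in $\mathbb R^8$ such that convex sets in $\mathbb R^d$ can have the same intersection pattern only if $d+1>n/384$.*

*Proof.* Let $P$ be the set of the $q^4$ polynomials of degree at most three over $\mathbb F_q$. Let $\Omega:=\mathbb F_q^2$, and let $\Omega_p\subseteq\Omega$ be the graph of $p\in P$. Then $|\Omega_p\cap\Omega_{p'}|\le3$ for $p\ne p'$.

Let $\mathcal C$ consist of the pairs $c=\{s,s'\}\subseteq\Omega$ with distinct first coordinates, and let $\tau(c)$ be the set of these two coordinates. Put $\mathcal E:=\{(p,c):c\subseteq\Omega_p\}$, so that
$$|\mathcal E|=q^4\binom q2,\qquad |P|+|\mathcal C|=q^4+q^2\binom q2\le\frac32q^4.$$
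Choose $\varepsilon$ by Lemma 4.1. For each $p$ and each two-element set $\tau\subseteq\mathbb F_q$, exactly one $c\subseteq\Omega_p$ has $\tau(c)=\tau$. We write $\varepsilon(p,\tau):=\varepsilon(p,c)$ for this $c$.

The family is indexed by the elements $s\in\Omega$ and the pairs $(\tau,\sigma)$ with $\sigma=\pm1$. It thus has $q^2+q(q-1)\le n$ members. Identify $P$ with a subset of $\mathbb R$ and put
$$E_s:=\{p:s\in\Omega_p\},\qquad E_{\tau,\sigma}:=\{p:\varepsilon(p,\tau)=\sigma\}.$$
Identify $\Omega$ also with a subset of $\mathbb R$, and $\mathbb R^7$ with the real polynomials of degree at most six. Let $K$ consist of those polynomials which are nonnegative on $\Omega$ and positive somewhere on $\Omega$. Put $K_s:=\{f\in K:f(s)=0\}$. Let $K_{\tau,\sigma}$ be the set of all $f\in K$ such that, for every $c=\{s,s'\}$ with $\tau(c)=\tau$,
$$f(s)=f(s')=0\ \Longrightarrow\ \sigma\,(f'(s)+f'(s'))>0.$$
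These sets omit $0$ and are closed under positive multiples. They are also closed under addition, because a sum of members of $K$ vanishes at $s\in\Omega$ only if both terms do. Hence they are convex.

We verify the hypothesis of Lemma 4.2. Let $p,p'\in E_I$ be distinct and put $T:=\Omega_p\cap\Omega_{p'}$. Since $|T|\le3$, there are real numbers $r_s$ $(s\in T)$ with
$$r_s+r_{s'}=\varepsilon(p,\{s,s'\})\quad\text{for all distinct }s,s'\in T.$$
Hermite interpolation gives a polynomial $h$ of degree at most five with $h(s)=0$ and $h'(s)=r_s$ for $s\in T$. For small $\eta>0$, the polynomial
$$f(\xi):=\prod_{s\in T}(\xi-s)^2+\eta h(\xi)$$
vanishes on $T$, is positive on the nonempty set $\Omega\setminus T$, and satisfies $f'(s)=\eta r_s$ on $T$. So $f\in K_s$ for all $s\in T$, and $f\in K_{\tau,\varepsilon(p,\tau)}$ for all $\tau$. Every index in $I$ has one of these two forms, whence $f\in K_I$. Lemma 4.2 now gives a hereditarily nearly convex family $(A_i)$ in $\mathbb R^8$.

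For $c=\{s,s'\}$ let $I_c:=\{s,s',(\tau(c),1),(\tau(c),-1)\}$. Both $E_{I_c}$ and $K_{I_c}$ are empty, so $A_{I_c}=\emptyset$. Let convex sets $C_i\subseteq\mathbb R^d$ have the same intersection pattern, and choose $x_p\in\bigcap\{C_i:p\in E_i\}$. Then
$$\operatorname{conv}\{x_p:\varepsilon(p,c)=\sigma\}\subseteq C_s\cap C_{s'}\cap C_{\tau(c),\sigma}\qquad(\sigma=\pm1).$$
Since $C_{I_c}=\emptyset$, condition (1) holds. Therefore $d+1>q(q-1)/24\ge q^2/48>n/384$. $\square$

## 5. Convex lifts of planar families

In this section we show that Theorem 4.3 has the right order. Fix a hereditarily nearly convex family $A_1,\dots,A_n\subseteq\mathbb R^2$ and put $t:=\lceil\sqrt n\rceil$.

The difficulty comes from sets which touch along a line. We call a pair $(a,b)$ of indices, possibly equal, a *contact with line $\lambda$* if $\lambda=\operatorname{aff}(\operatorname{cl}A_a\cap\operatorname{cl}A_b)$ is a line and, for some unit normal $u$ of $\lambda$,
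$$A_a\subseteq\lambda+\mathbb R_+u,\qquad A_b\subseteq\lambda-\mathbb R_+u.\tag{2}$$
In that case $A_a\cap A_b$ is an interval of $\lambda$. Let $\mathcal L$ be the finite set of lines of contacts, and let $U=-U$ be the set of their unit normals. Fix a unit vector $v\notin U$ and measure angles from $v$. The functional $\ell:=\langle v,\cdot\rangle$ is injective on each line of $\mathcal L$.

An index $i$ is *flat at $p$ with normal $u\in U$* if $p\in A_i$ and $\operatorname{cl}A_i$ coincides near $p$ with the half-plane $\{x:\langle u,x-p\rangle\ge0\}$. By convexity of $\operatorname{cl}A_i$, this half-plane then contains $A_i$. For a subset $\Gamma$ of the unit circle, let $N(p,\Gamma)$ be the set of indices which are flat at $p$ with normal in $\Gamma$. We write $N(p,u)$ for $N(p,\{u\})$.

List, with multiplicity, the angles in $(-\pi,\pi)\setminus\{0\}$ of the normals of the indices flat at $p$. Let $\alpha_p$ be the $t$-th smallest positive angle, and let $\beta_p$ be the $t$-th smallest absolute value of a negative angle. Either number is set to $\pi$ if there are fewer than $t$ such angles. We call $p$ *pinned* if $\alpha_p+\beta_p<\pi$. A line of $\mathcal L$ is *rich* if it contains more than $t$ pinned points.

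Partition the plane into three sets. The set $P_0$ consists of the points which are not pinned, $P_1$ of the pinned points on exactly one rich line, and $P_2$ of the other pinned points. A point $p\in\lambda\in\mathcal L$ is *regular for $\lambda$* if $p\in P_0$, or if $p\in P_1$ and $\lambda$ is rich.

The first lemma describes the contacts through a point by a list of $O(t)$ indices and at most one exceptional line.

**Lemma 5.1.** *There are finitely many pinned points. Each $\lambda\in\mathcal L$ satisfies $|\lambda\cap P_2|\le t$, and also $|\lambda\cap P_1|\le t$ if it is not rich.*

*Moreover, to each $p\in\mathbb R^2$ one can assign a half-circle $\Gamma_p=[\theta_p,\theta_p+\pi)$, a set $X_p\subseteq\{i:p\in A_i\}$ with $|X_p|\le3t$, and at most one line $\lambda_p\in\mathcal L$ through $p$, so that:*

- (i) *the angles $\theta_p\in[0,2\pi)$ take finitely many values;*
- (ii) *if $\lambda_p$ is defined, then $|N(p,u)|>t$ for both of its normals $u$;*
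- (iii) *if $p$ is regular for $\lambda$, the line $\lambda$ is not assigned to $p$, and $u$ is the normal of $\lambda$ lying in $\Gamma_p$, then $N(p,u)\subseteq X_p$.*

*Proof.* Let $p$ be pinned. There are at least $t^2$ pairs $\{i,j\}$ of indices flat at $p$ such that $v$ is a positive combination of their linearly independent normals. For each such pair, $p$ is the unique minimizer of $\ell$ on $A_i\cap A_j$. So different pinned points use different pairs, and there are at most $\binom n2/t^2<t^2/2$ pinned points.

Any $t$ rich lines would contain at least $t(t+1)-\binom t2>t^2/2$ pinned points. Hence there are fewer than $t$ rich lines. A point of $P_2$ on a rich line also lies on another rich line, and a line which is not rich has at most $t$ pinned points. This proves the first assertions.

Let $p\in P_0$. The open arc $(-\beta_p,\alpha_p)$ contains an open half-circle $\Gamma$, and $|N(p,\Gamma)|\le2(t-1)$. Suppose that an endpoint $w$ of $\Gamma$ has $|N(p,w)|\le t$. Then put $X_p:=N(p,\Gamma\cup\{w\})$ and choose $\theta_p$ so that $\Gamma_p\cap U=(\Gamma\cup\{w\})\cap U$. This is possible, after a small rotation if necessary, because $U$ is finite.

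Otherwise both endpoints $\pm w$ are normals of more than $t$ indices flat at $p$. Two such indices with opposite normals form a contact. Let $\lambda_p$ be its line, put $X_p:=N(p,\Gamma)$, and let $\Gamma_p$ be $\Gamma$ together with its initial endpoint.

Let $p\in P_1$, with rich line $\lambda$. If a normal $w$ of $\lambda$ has $|N(p,w)|\le t$, put $X_p:=N(p,w)$ and let $\theta_p$ be the angle of $w$. Otherwise put $\lambda_p:=\lambda$, $X_p:=\emptyset$ and $\theta_p:=0$. For $p\in P_2$ put $X_p:=\emptyset$ and $\theta_p:=0$.

Properties (ii) and (iii) hold by construction. They depend on $\theta_p$ only through $\Gamma_p\cap U$, so (i) can be arranged as well. $\square$

We call a real function *simple* if it takes finitely many values. The next lemma uses the usual device of rapidly growing weights to glue sign patterns together.

**Lemma 5.2.** *Let $V$ be a finite-dimensional space of simple functions on $\mathbb R^2$.*

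- (i) *There is $M\ge1$ such that each $f\in V$ has everywhere the same sign as some $\tilde f\in V$ for which $|\tilde f|$ takes values in $\{0\}\cup[1,M]$.*
- (ii) *Let $\gamma$ be simple and $r\ge2$. There is a space $V[\gamma,r]\supseteq V$ of simple functions, of dimension at most $r\dim V$, with the following property. For every partition of $\mathbb R$ into at most $r$ intervals $J_k$ and all $f_k\in V$, some $f\in V[\gamma,r]$ has the sign of $f_k$ at every $x$ with $\gamma(x)\in J_k$ and $f_k(x)\ne0$.*

*Proof.* (i) All members of $V$ are constant on the parts of one finite partition of the plane. So only finitely many sign patterns occur. Choose and rescale one representative of each.

(ii) Relabelling its values in increasing order, we may assume that $\gamma$ is integer valued. Put $L:=rM$ and
$$V[\gamma,r]:=\sum_{k=1}^rL^{2(k-1)\gamma}\,V.$$
Number the intervals $J_k$ from left to right. Choose odd integers $c_1\le c_2\le\cdots$ such that $\gamma(x)\in J_k$ implies $2\gamma(x)>c_j$ for $j<k$ and $2\gamma(x)<c_j$ for $j\ge k$. Put $\psi_k:=\sum_{j<k}(2\gamma-c_j)$. Where $\gamma\in J_k$, we have $\psi_k\ge\psi_l+1$ for all $l\ne k$. Hence, in
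$$f:=\sum_kL^{\psi_k}\tilde f_k\in V[\gamma,r],$$
the $k$-th term outweighs all the others together wherever $\gamma\in J_k$ and $f_k\ne0$. $\square$

We can now separate the two sides of every contact within one space of small dimension.

**Proposition 5.3.** *There is a space $V$ of simple functions with $\dim V\le243(8t+2)$ such that, for every contact $(a,b)$ with line $\lambda$, some $f\in V$ is positive on $\lambda\cap(A_a\setminus A_b)$ and negative on $\lambda\cap(A_b\setminus A_a)$.*

*Proof.* Let $Z$ be the finite set consisting of the pinned points and the endpoints of the intervals $A_a\cap A_b$, $\lambda\cap\operatorname{cl}A_a$ and $\lambda\cap\operatorname{cl}A_b$, taken over all contacts. Put
$$\rho(x):=\sum_{y\in Z}\operatorname{sign}(\ell(x)-\ell(y)).$$
This function is simple and integer valued, and
$$\operatorname{sign}(\rho(x)-\rho(y))=\operatorname{sign}(\ell(x)-\ell(y))\quad\text{for all }x\in\mathbb R^2,\ y\in Z.\tag{3}$$
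Let $V_0$ be spanned by $1,\rho,\dots,\rho^{2t}$ and by the coefficients of the polynomial $\prod_{j\in X_p}(\xi-j)^2$ in $\xi$, regarded as functions of $p$. Then $\dim V_0\le8t+2$, and $V_0$ has the following two properties.

(A) For each index $i$, the function $p\mapsto\frac12-\prod_{j\in X_p}(i-j)^2$ lies in $V_0$. It is positive if $i\in X_p$ and negative otherwise.

(B) Let $W\subseteq\lambda\in\mathcal L$ be a union of at most $t$ intervals whose endpoints lie in $Z$. Then some member of $V_0$ is positive on $W$ and negative on $\lambda\setminus W$. Indeed, by (3), a point of $\lambda$ lies in $W$ exactly when its $\rho$-value lies in one of at most $t$ ranges of consecutive integers. A polynomial of degree at most $2t$ with half-integer roots gives the required signs.

Number the lines of $\mathcal L$ by positive integers. Let $\gamma(p)$ be the number of $\lambda_p$, or $0$ if no line is assigned to $p$. Let $\nu(p):=j$ for $p\in P_j$. Define
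$$V_1:=V_0[\theta,3],\qquad V_2:=V_1[\gamma,3],\qquad V_3:=V_2[\nu,3],\qquad V:=V_3[\rho,9].$$
The dimension bound follows from Lemma 5.2.

Fix a contact $(a,b)$, with $\lambda$ and $u$ as in (2). Say that a space *separates on* $Q\subseteq\lambda$ if one of its members is positive on $Q\cap(A_a\setminus A_b)$ and negative on $Q\cap(A_b\setminus A_a)$. If $A_a$ or $A_b$ has empty interior, it is an interval of $\lambda$ with endpoints in $Z$, and $V_0$ separates on $\lambda$ by (B).

Assume now that both interiors are nonempty. Let $\lambda^\circ$ be $\lambda$ with the at most four endpoints of $\lambda\cap\operatorname{cl}A_a$ and $\lambda\cap\operatorname{cl}A_b$ removed. Then $a$ is flat with normal $u$ at each point of $\lambda^\circ\cap A_a$, and $b$ is flat with normal $-u$ at each point of $\lambda^\circ\cap A_b$.

Put $Q_0:=\{p\in\lambda^\circ:\lambda_p=\lambda\}$. Divide the points of $\lambda^\circ\setminus Q_0$ which are regular for $\lambda$ into $Q_+$ and $Q_-$, according as $u\in\Gamma_p$ or $-u\in\Gamma_p$. By Lemma 5.1, on $Q_+$ we have $p\in A_a\iff a\in X_p$, and on $Q_-$ we have $p\in A_b\iff b\in X_p$. By (A), the space $V_0$ separates on $Q_+$ and on $Q_-$.

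To treat $Q_0$, let $W\subseteq A_a\cap\lambda$ be the union of the intervals $A_a\cap A_j$ over all $j$ such that $(a,j)$ is a contact with line $\lambda$. The connected components of $W$ are intervals with endpoints in $Z$. If $p\in Q_0\cap A_a$, then every $j\in N(p,-u)$ gives such a contact. By Lemma 5.1 (ii), the point $p$ therefore lies in $A_a\cap A_j$ for more than $t$ of these indices $j$. Each nonempty interval $A_a\cap A_j$ lies in a single component, so at most $n/(t+1)<t$ components meet $Q_0$. Their union has the same trace on $Q_0$ as $A_a$. By (B), the space $V_0$ separates on $Q_0$.

It remains to apply Lemma 5.2 (ii) four times.

1. The alternative $u\in\Gamma_p$ or $-u\in\Gamma_p$ divides the range of $\theta_p$ into at most three intervals. So $V_1$ separates on $Q_+\cup Q_-$.
2. Compare $\gamma(p)$ with the number of $\lambda$. It follows that $V_2$ separates on $Q_0\cup Q_+\cup Q_-$, which contains all points of $\lambda^\circ$ regular for $\lambda$.
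3. By Lemma 5.1, each set $\lambda^\circ\cap P_j$ consists either of points regular for $\lambda$ or of at most $t$ points of $Z$. In the second case (B) applies. So $V_3$ separates on $\lambda^\circ$.
4. By (3), at most nine intervals of values of $\rho$ divide $\lambda$ into the removed points and subsets of $\lambda^\circ$. Constants separate on single points. So $V$ separates on $\lambda$. $\square$

The following theorem completes the proof of Theorem 3.4.

**Theorem 5.4.** *There is an absolute constant $C$ such that, for every hereditarily nearly convex family $A_1,\dots,A_n\subseteq\mathbb R^2$, there are $k\le C\sqrt n$ and convex sets $B_i\subseteq\mathbb R^2\times\mathbb R^k$ with*
$$A_I\subseteq\pi(B_I)\subseteq\operatorname{cl}A_I\quad\text{for every }I.\tag{4}$$
*In particular, $(B_i)$ is a convex lift.*

*Proof.* Take $V$ from Proposition 5.3, let $M$ be its constant from Lemma 5.2 (i), and put $L:=2M$. Let $\Phi:\mathbb R^2\to\mathbb R^{2+k}$ have the coordinate functions
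$$x_1,\quad x_2,\quad x_1^2,\quad x_1x_2,\quad x_2^2,\quad L^{\pm\rho}f,\quad \ell L^{\pm\rho}f,$$
where $f$ runs through a basis of $V$. Then $k=3+4\dim V\le C\sqrt n$. Put $B_i:=\operatorname{conv}\Phi(A_i)$. The first inclusion in (4) holds because $\Phi(A_I)\subseteq B_I$.

Let $z\in\pi(B_I)$. There are finitely supported probability measures $\mu_i$ on $A_i$ $(i\in I)$, all with barycenter $z$, such that $\int\Phi\,d\mu_i$ is independent of $i$. In particular they have a common covariance matrix $\Sigma$. Hence their supports have the common affine hull $\Lambda:=z+\operatorname{range}\Sigma$, and $z\in\operatorname{ri}(\operatorname{conv}\operatorname{supp}\mu_i)$ for each $i$.

If $\Lambda$ is a point, then $z\in A_I$. If $\Lambda=\mathbb R^2$, then $z\in\operatorname{int}(\operatorname{conv}A_i)\subseteq A_i$ for all $i\in I$. So let $\Lambda=\lambda$ be a line with unit normal $u$.

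*Claim. If $a,b\in I$ satisfy (2), then $z\in A_a\cap A_b$.*

Both closures contain a segment of $\lambda$ around $z$, so $(a,b)$ is a contact with line $\lambda$. Choose $f$ by Proposition 5.3, normalized as in Lemma 5.2 (i). The interval $Y:=A_a\cap A_b$ is nonempty, since otherwise $\int L^\rho f\,d\mu_a>0>\int L^\rho f\,d\mu_b$.

Suppose that $\sup\ell(Y)$ is finite, and let $y\in Z$ be the corresponding endpoint of $Y$. Put
$$s(x):=\ell(x)-\ell(y),\qquad H(x):=L^{\rho(x)-\rho(y)}f(x).$$
Let $x\in\lambda$. If $s(x)>0$, then $x\notin Y$, and (3) gives $H(x)>1$ for $x\in A_a$ and $H(x)<-1$ for $x\in A_b$. If $s(x)<0$, then $|H(x)|\le M/L<1$. Consequently
$$sH\ge s\ \text{ on }\lambda\cap A_a,\qquad sH\le-s\ \text{ on }\lambda\cap A_b,$$
with equality only at $y$. The function $sH$ is a linear combination of coordinates of $\Phi$, and neither measure is concentrated at $y$. Therefore
$$s(z)<\int sH\,d\mu_a=\int sH\,d\mu_b<-s(z).$$
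This gives $\ell(z)<\sup\ell(Y)$, which is trivially true if the supremum is infinite. The same argument with $-\ell$ and $-\rho$ gives $\ell(z)>\inf\ell(Y)$. Hence $z\in Y$, and the claim is proved.

Suppose first that no $A_i$ with $i\in I$ lies in $\lambda-\mathbb R_+u$. Then each $\operatorname{conv}A_i$ contains a segment of $\lambda$ around $z$ and a point strictly on the side of $u$. For all small $\eta>0$ we get $z+\eta u\in\operatorname{int}(\operatorname{conv}A_i)\subseteq A_i$. Thus $z\in\operatorname{cl}A_I$. The same holds if no $A_i$ with $i\in I$ lies in $\lambda+\mathbb R_+u$.

Otherwise some $a,b\in I$ satisfy (2). Let $i\in I$. If $A_i$ lies in one of the two closed half-planes, the claim applied to $(i,b)$ or $(a,i)$ gives $z\in A_i$. If not, the convex set $\operatorname{ri}A_i$ has points strictly on both sides of $\lambda$, so it meets $\lambda$. Then $A_i\cap\lambda$ is an interval containing $\operatorname{supp}\mu_i$, and again $z\in A_i$. Hence $z\in A_I$.

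This proves (4). The last assertion follows from Lemma 2.1 (i). $\square$

## 6. Some applications to almost convex functions and inequalities

In this section we return to the setting of [5]. We first consider near equality of functions, and then optimal values and distances to solution sets.

### 6.1. Applications to maxima of almost convex functions

For $g_1,\dots,g_n:\mathbb R^m\to\widetilde{\mathbb R}$ put $g_I:=\max_{i\in I}g_i$. A simultaneous version of [5, Theorem 4.12] asks for convex functions $G_i:\mathbb R^m\times\mathbb R^k\to\widetilde{\mathbb R}$ with
$$\inf_{y\in\mathbb R^k}\max_{i\in I}G_i(\cdot,y)\approx g_I\quad\text{for every }I.\tag{5}$$
The next theorem provides such a version and shows that its number of variables cannot be improved in general by more than a constant factor.

**Theorem 6.1.**

- (i) *If every $g_I$ is almost convex, then (5) can be achieved with $k=n$.*
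- (ii) *For $n\ge8$ there are proper functions $g_1,\dots,g_n$ on $\mathbb R^2$ (respectively, $\mathbb R^8$), all of whose maxima and sums are almost convex, for which (5) forces $k>\sqrt n/46-3$ (respectively, $k>n/384-9$).*

*Proof.* (i) Let $\mathbf 1_J\in\{0,1\}^n$ be the characteristic vector of $J$. Let $G_i$ be the convex hull of the function which equals $g_J(x)$ at $(x,\mathbf 1_J)$ for $J\ni i$, and $+\infty$ elsewhere. The function $\operatorname{cl}g_i$ is convex and never equals $-\infty$ (see [12, Lemma 3.2]). Hence $G_i(x,y)\ge(\operatorname{cl}g_i)(x)>-\infty$.

The maximum in (5) is $+\infty$ unless $y_i=1$ for all $i\in I$. For such $y$, only sets $J\supseteq I$ can carry positive weight in a convex combination representing $(x,y)$, so the values $G_i(x,y)$ with $i\in I$ coincide. Since $g_J\ge g_I$ and $J=I$ is allowed, the left side of (5) equals $\operatorname{conv}g_I$. If $g_I$ is proper, this is nearly equal to $g_I$ by [5, Theorem 4.12]. If $g_I\equiv+\infty$, the two functions are equal.

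(ii) Put $g_i:=\delta_{A_i}$, with $(A_i)$ from Theorem 4.3 or Theorem 4.5. If some $A_i$ is empty, first replace it by a copy of a nonempty member, which does not affect the conclusion of these theorems. All maxima and sums have the form $\delta_{A_I}$ and are almost convex. By (5), the convex sets $\operatorname{dom}G_i\subseteq\mathbb R^{m+k}$ have the same intersection pattern as $(A_i)$. The bounds follow. $\square$

### 6.2. Applications to optimal values and distances to solution sets

Let $S_I:=\{x\in\mathbb R^m:g_i(x)\le0\text{ for all }i\in I\}$, and let $d(x,S_I)$ be the distance from $x$ to $S_I$. This is the quantity estimated by the error bounds of [5]. In two variables, one convex system of small size reproduces these distances and the optimal values for all subsystems.

**Corollary 6.2.** *Let $m=2$ and suppose that every $S_I$ is nearly convex. There are convex sets $B_i\subseteq\mathbb R^{2+k}$, with $k\le C\sqrt n$, such that*
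$$\inf_{S_I}f=\inf_{B_I}f\circ\pi\qquad\text{and}\qquad d(\cdot,S_I)=d(\cdot,\pi(B_I))$$
*for every $I$ and every continuous $f:\mathbb R^2\to\mathbb R$. The order $\sqrt n$ is optimal.*

*Proof.* Both equalities follow from (4), applied to the sets $S_{\{i\}}$. For optimality take $g_i:=\delta_{A_i}$ with $(A_i)$ from Theorem 4.3. The first equality with $f=0$ says that $(B_i)$ has the same intersection pattern as $(A_i)$. $\square$

Finally, we show that with one more original variable the lower bounds persist under the Slater condition, even if the distances are only approximated.

**Theorem 6.3.** *For $n\ge8$ there are functions $g_1,\dots,g_n$ on $\mathbb R^3$ (respectively, $\mathbb R^9$), all of whose maxima and sums are almost convex, such that $g_i(0)=-1$ for every $i$ and the following holds. If convex sets $B_i$ with $k$ additional variables satisfy*
$$|d(x,S_I)-d(x,\pi(B_I))|\le\tfrac13\quad\text{for all }x\text{ and }I,$$
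*then $k>\sqrt n/46-4$ (respectively, $k>n/384-10$).*

*Proof.* Take $A_i\subseteq\mathbb R^m$ from Theorem 4.3 (respectively, Theorem 4.5). For $A\subseteq\mathbb R^m$ put
$$\widehat A:=\{0\}\cup\{s(x,1):x\in A,\ 0<s\le1\}.$$
This operation commutes with intersections. If $D\subseteq A\subseteq\operatorname{cl}D$ with $D$ convex, then $\widehat D$ is convex and $\widehat D\subseteq\widehat A\subseteq\operatorname{cl}\widehat D$. Hence the functions $g_i:=\delta_{\widehat{A_i}}-1$ have almost convex maxima and sums, and $S_I=\widehat{A_I}$.

If $A_I\ne\emptyset$, then $S_I$ contains a point with $x_{m+1}=1$, so $\pi(B_I)$ contains a point with $x_{m+1}>\frac12$. If $A_I=\emptyset$, then $S_I=\{0\}$, so every point of $\pi(B_I)$ has norm at most $\frac13$. Thus the convex sets $B_i\cap\{x_{m+1}>\frac12\}\subseteq\mathbb R^{m+1+k}$ have the same intersection pattern as $(A_i)$, and the bounds follow. $\square$
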